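\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{question}{Question}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\tmT}{\widetilde{\mT}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

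\title{A Short Proof of Steady-State Convergence\\ for Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider contractive stochastic approximation (SA) with constant stepsize $\alpha$ and i.i.d.\ or Markovian multiplicative noise. Zhang and Xie proved that its scaled steady state is within $\mO(\sqrt\alpha)$ of a Gaussian in Wasserstein-2 distance if the mean operator has a linearization with quadratic remainder at the fixed point. They also proved that a limit exists if the operator is only directionally differentiable there. Their proofs rest on sharp Wasserstein central limit theorems obtained by Stein's method. We give short proofs of both theorems, in full generality, that import no quantitative central limit theorem. We condition on the current state of the noise chain and replace the conditional law of the linearized iterate by the Gaussian with the same mean and covariance. One update moves this family of Gaussians by $\mO(\alpha^{3/2})$, by Taylor's formula and Talagrand's inequality. Dividing by the contraction gap, which is of order $\alpha$, gives the optimal rate. In the nondifferentiable regime, our proof also identifies the limit as the invariant law of a diffusion.
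\end{abstract}

\section{Introduction}\label{sec:intro}
Stochastic approximation (SA) computes the fixed point $\theta^*$ of an operator $\mT$ on $\R^d$ that can be evaluated only with noise. With a constant stepsize $\alpha$, the iteration is
\begin{equation}\label{eq:SA}
\theta_{t+1}^{(\alpha)}=\theta_t^{(\alpha)}+\alpha\bigl(\tmT(x_t,\theta_t^{(\alpha)})-\theta_t^{(\alpha)}\bigr),\qquad t\ge0,
\end{equation}
where the data $\{x_t\}$ have stationary law $\mu$ and $\mT(\theta)=\E_{x\sim\mu}[\tmT(x,\theta)]$. In examples such as linear SA and Q-learning, $\mT$ is a contraction and the iterates settle into a steady state $\theta_\infty^{(\alpha)}$, spread at scale $\sqrt\alpha$ around $\theta^*$. Put
\[
Y_t^{(\alpha)}:=(\theta_t^{(\alpha)}-\theta^*)/\sqrt\alpha,\qquad t\in\{0,1,\dots,\infty\}.
\]
\emph{Steady-state convergence} (SSC) is the convergence of the law of $Y_\infty^{(\alpha)}$ as $\alpha\downarrow0$.

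Zhang and Xie \cite{ZX} established two SSC theorems for Markovian, multiplicative noise. The first is a Gaussian approximation in $\W_2$ at the optimal rate $\mO(\sqrt\alpha)$. The second is convergence in $\W_2$ when $\mT$ is only one-sided directionally differentiable at $\theta^*$.

The hardest estimate behind these results is proved outside that paper. For independent data it is a bound of Bonis \cite{Bonis}. For Markovian data it is the main theorem of a companion paper \cite{ZXmart}, which controls the score along the Ornstein--Uhlenbeck flow using a specially constructed Stein coupling. Those bounds handle sums with arbitrary weights, whereas the sum arising here is the stationary solution of a contracting recursion.

\begin{question}\label{q:main}
Can contraction take the place of the quantitative central limit theorems in the proof of SSC, with no loss in rate or generality?
\end{question}

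We show that it can.

\subsection{Our Contributions}
\noindent\textbf{A Single Reduction.}
We compare \eqref{eq:SA} directly with one auxiliary recursion, whose noise is additive and whose drift is given by the directional derivative of $\mT$ (Proposition~\ref{prop:tangent}). The comparison is a triangle inequality in the contraction norm. It yields the fourth-moment bound, removes the multiplicative noise and linearizes the drift. In \cite{ZX} these are three separate Lyapunov arguments, two of them based on a Moreau envelope.

\medskip\noindent\textbf{The Optimal Rate from One Update.}
For the linear recursion, we compare the stationary law given the current noise state with the Gaussian that has the same first two moments. The mean-square distance $\mathsf w$ between them satisfies
\[
\mathsf w\le\bigl(1-(1-\gamma)\alpha\bigr)\mathsf w+\mO(\alpha^{3/2}),
\]
where $\gamma$ is the contraction modulus. Hence $\mathsf w=\mO(\sqrt\alpha)$, which leads to Theorem~\ref{thm:gauss}. This step replaces both \cite{Bonis} and \cite{ZXmart}. It uses no Stein identity, no blocks, and no coupling of two copies of the noise chain.

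\medskip\noindent\textbf{The Nondifferentiable Limit.}
After the same reduction, general SSC (Theorem~\ref{thm:general}) follows from the classical invariance principle and contraction. This replaces the blockwise Gaussian coupling of \cite{ZX} and its appeal to the i.i.d.\ theory of \cite{ZHCX}.

\subsection{Related Approaches to Steady-State Convergence}
For independent noise, the one-update idea is known. Zhai \cite[Lemma~1.6]{Zhai} used a $\chi^2$ computation and Talagrand's inequality to bound the effect of adding one small bounded vector to a Gaussian. Cheng, Bartlett and Jordan \cite{CBJ} combined an estimate of this type with contraction to obtain $\W_2$ rates for Langevin-like recursions. Our i.i.d.\ case is that scheme with a truncation. Dividing a one-step error by a contraction gap is standard in Markov chain perturbation theory \cite{RS}. Comparing Gaussian mixtures through their moments is standard in statistics \cite{WY}, and keeping one moment-matched Gaussian for each state of a switching chain is familiar in filtering \cite{BB}. What we believe to be new is the use of these conditional Gaussians as an approximately invariant law in $\W_2$, which carries the one-update argument over to Markovian noise.

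For additive Markovian noise, Wang et al.\ \cite{Wang} obtained the rate $\sqrt\alpha\log(1/\alpha)$ in $\W_1$. Seo \cite{Seo} gave a direct proof of the rate $\sqrt\alpha$ in $\W_1$ for stochastic gradient descent. We compare with the latter after Theorem~\ref{thm:gauss}.

Our reduction uses the noise-averaging device of Bravo and Cominetti \cite{BC}. Chandak \cite{Chandak} observed that this device makes the Moreau envelope unnecessary in moment bounds for contractive SA. We combine it with the usual Poisson-equation decomposition \cite{BMP}. The route to Theorem~\ref{thm:general}, a diffusion limit followed by an interchange of limits, is classical for smooth SA \cite{KY}.

\subsection{Notation}
The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector or the operator norm of a matrix, and $\|U\|_{L^p}:=(\E\|U\|^p)^{1/p}$. For matrices, $\langle A,A'\rangle:=\operatorname{tr}(A^\top A')$. The law of $U$ is $\law(U)$, and $\mu f:=\int f\,\d\mu$. On the set $\mathcal P_2(\R^d)$ of laws with finite second moment, $\W_2(\nu,\nu')$ is the infimum of $\|U-U'\|_{L^2}$ over couplings of $U\sim\nu$ and $U'\sim\nu'$. We write $\W_{2,c}$ for the equivalent metric built from the contraction norm $\|\cdot\|_c$. For $\nu\in\mathcal P_2(\R^d)$, we let $\widehat\nu$ be the Gaussian law with the same mean and covariance as $\nu$.

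The stepsize $\alpha\in(0,1)$ is always taken sufficiently small. Constants in $\mO(\cdot)$ and $\lesssim$ depend only on the fixed problem data, and never on $\alpha$, a time index or a horizon.

\subsection{Organization of the Paper}
Section~\ref{sec:setup} lists the hypotheses, and Section~\ref{sec:tangent} gives the reduction. Sections~\ref{sec:gauss} and~\ref{sec:general} prove the two theorems. Appendix~\ref{app:prelim} states the classical facts that we quote, and the other appendices prove the supporting results.

\section{Problem Setup}\label{sec:setup}
The data take values in a standard Borel space $\mathcal X$, and $\tmT$ is measurable. We follow the hypotheses of \cite{ZX}, with the same numbering.

\begin{assumption}[Contraction]\label{as:contr}
For some norm $\|\cdot\|_c$ and some $\gamma\in(0,1)$, we have $\|\mT(\theta)-\mT(\theta')\|_c\le\gamma\|\theta-\theta'\|_c$ for all $\theta,\theta'$.
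\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
One of the following holds for some $L<\infty$.
\begin{enumerate}[label=(\roman*)]
\item \textbf{I.i.d.\ noise.} The $x_t$ are independent with law $\mu$. For all $\theta,\theta'$,
\[
\|\tmT(x_0,\theta)-\tmT(x_0,\theta')\|_{L^4}\le L\|\theta-\theta'\|,\qquad \|\tmT(x_0,\theta^*)\|_{L^4}\le L.
\]
\item \textbf{Markovian noise.} The $x_t$ form a Markov chain with kernel $P$ and stationary law $\mu$, and $\sup_x\|P^t(x,\cdot)-\mu\|_{\mathrm{TV}}\le c_{\mathrm{mix}}\rho^t$ for all $t\ge1$, where $\rho\in(0,1)$. For all $x,\theta,\theta'$,
\[
\|\tmT(x,\theta)-\tmT(x,\theta')\|\le L\|\theta-\theta'\|,\qquad \|\tmT(x,\theta^*)\|\le L.
\]
\end{enumerate}
\end{assumption}

\begin{assumption}[Convergence to Steady State]\label{as:conv}
For all small $\alpha$, the chain $(\theta_t^{(\alpha)},x_t)$ has a unique stationary law, with first marginal $\law(\theta_\infty^{(\alpha)})\in\mathcal P_2(\R^d)$. If $\theta_0^{(\alpha)}=\theta^*$ and $x_0\sim\mu$, then $\law(\theta_t^{(\alpha)})\to\law(\theta_\infty^{(\alpha)})$ in $\W_2$ as $t\to\infty$.
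\end{assumption}

In \cite{ZX} this convergence is also assumed to be geometric, which we do not need. The two regimes are distinguished by the behavior of $\mT$ at $\theta^*$.

\begin{assumption}[Local Quadratic Linearization]\label{as:quad}
For some matrix $J$ and some $L_R<\infty$, we have $\|\mT(\theta^*+u)-\theta^*-Ju\|\le L_R\|u\|^2$ for all $u$ in a neighborhood of $0$.
\end{assumption}

\begin{assumption}[One-Sided Directional Differentiability]\label{as:dir}
For every $u\in\R^d$, the limit $H(u):=\lim_{s\downarrow0}\bigl(\mT(\theta^*+su)-\theta^*\bigr)/s$ exists.
\end{assumption}

Assumption~\ref{as:quad} implies Assumption~\ref{as:dir}, with $H(u)=Ju$. The map $H$ is positively homogeneous. It is also a $\gamma$-contraction for $\|\cdot\|_c$, being a pointwise limit of such maps.

From now on we translate so that $\theta^*=0$, start from $\theta_0=0$, and take $\{x_t\}_{t\in\mathbb Z}$ to be stationary. We usually omit the superscript $(\alpha)$. The noise at the fixed point, $h(x):=\tmT(x,\theta^*)-\theta^*$, satisfies $\mu h=0$. Its long-run covariance is
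\[
\Sigma_h:=\lim_{n\to\infty}\frac1n\Cov\Bigl(\sum_{t=0}^{n-1}h(x_t)\Bigr)=\Gamma_0+\sum_{k\ge1}(\Gamma_k+\Gamma_k^\top),\qquad \Gamma_k:=\E[h(x_0)h(x_k)^\top],
\]
and may be singular. In the Markovian case, every bounded measurable $f$ satisfies
\begin{equation}\label{eq:mix}
\sup_x\|P^kf(x)-\mu f\|\lesssim\rho^k\sup_x\|f(x)\|,\qquad k\ge0,
\end{equation}
so $\|\Gamma_k\|\lesssim\rho^k$. In the i.i.d.\ case, $\Gamma_k=0$ for $k\ge1$.

\section{Reduction to the Tangent Recursion}\label{sec:tangent}
Our only auxiliary recursion is the \emph{tangent recursion}, driven by the same data as \eqref{eq:SA}:
\begin{equation}\label{eq:tangent}
B_{t+1}=(1-\alpha)B_t+\alpha H(B_t)+\sqrt\alpha\,h(x_t),\qquad B_0=0.
\end{equation}
Each of its updates contracts $\|\cdot\|_c$ by the factor
\[
q:=1-(1-\gamma)\alpha.
\]

\begin{proposition}[Tangent Reduction]\label{prop:tangent}
Under Assumptions~\ref{as:contr}, \ref{as:noise} and~\ref{as:dir}, we have $\sup_t\|B_t\|_{L^4}\lesssim1$ and
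\[
\varepsilon_\alpha:=\sup_{t\ge0}\|Y_t-B_t\|_{L^2}\longrightarrow0\qquad\text{as }\alpha\downarrow0.
\]
If Assumption~\ref{as:quad} also holds, then $\varepsilon_\alpha=\mO(\sqrt\alpha)$.
\end{proposition}

In both regimes it therefore suffices to study $B_t$ for large $t$. The proof is in Appendix~\ref{app:tangent}.

\section{Gaussian Approximation under Local Quadratic Linearization}\label{sec:gauss}
Under Assumption~\ref{as:quad}, the spectral radius of $J$ is at most $\gamma$. Hence the Lyapunov equation below has a unique solution, given by the integral:
\begin{equation}\label{eq:lyap}
(J-I)V+V(J-I)^\top+\Sigma_h=0,\qquad V=\int_0^\infty e^{s(J-I)}\Sigma_he^{s(J-I)^\top}\d s.
\end{equation}

\begin{theorem}[Steady-State Gaussian Approximation; Theorem~1 of \cite{ZX}]\label{thm:gauss}
Under Assumptions~\ref{as:contr}--\ref{as:quad},
\[
\W_2\bigl(\law(Y_\infty^{(\alpha)}),\N(0,V)\bigr)=\mO(\sqrt\alpha).
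\]
\end{theorem}

\noindent\textbf{Comparison with Prior Work.}
The only earlier proof of the full statement that we know is the one in \cite{ZX}, where the rate is also shown to be sharp. Seo \cite{Seo} treats the weaker metric $\W_1$, for strongly convex stochastic gradient descent with bounded additive noise and $\Sigma_h\succ0$. That proof also starts from a Gaussian and uses contraction. It works over blocks of order $1/\alpha$ updates, with a Lindeberg expansion of Lipschitz test functions, a second Poisson equation for the covariance, and a coalescent coupling. Conditioning on the noise state lets us work with a single update, directly in $\W_2$.

\medskip
Put $Q:=(1-\alpha)I+\alpha J$, so that $\|Qy\|_c\le q\|y\|_c$ and $\|Q^k\|\lesssim q^k$. The update in \eqref{eq:tangent} is now linear, and it has the stationary solution
\begin{equation}\label{eq:S}
S_t:=\sqrt\alpha\sum_{k\ge1}Q^{k-1}h(x_{t-k}),\qquad S_{t+1}=QS_t+\sqrt\alpha\,h(x_t).
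\end{equation}
We approximate $\law(S_0)$ in two steps. They apply to any matrix $J$ that is a $\gamma$-contraction in some norm, and to any centered $h$ that is bounded (Markovian case) or in $L^4(\mu)$ (i.i.d.\ case).

\subsection{Step 1: Contraction Conditional on the Noise State}
Let $\pi_x:=\law(S_0\mid x_0=x)$, with mean $m(x)$ and covariance $\Lambda(x)$. Thus $\widehat\pi_x=\N(m(x),\Lambda(x))$. We measure how far these conditional laws are from being Gaussian by
\[
\mathsf w:=\bigl\|\W_{2,c}(\pi_{x_0},\widehat\pi_{x_0})\bigr\|_{L^2},
\]
which is finite because $S_0\in L^2$. Write $\Phi_x\nu$ for the image of a law $\nu$ under $y\mapsto Qy+\sqrt\alpha\,h(x)$. Updating the conditional Gaussians once, and then conditioning on the new state, gives the Gaussian mixture
\[
\nu_{x_1}:=\E[\Phi_{x_0}\widehat\pi_{x_0}\mid x_1].
\]

\begin{lemma}[One Update Suffices]\label{lem:one}
We have $(1-\gamma)\alpha\,\mathsf w\le\bigl\|\W_{2,c}(\nu_{x_1},\widehat\nu_{x_1})\bigr\|_{L^2}$.
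\end{lemma}

\begin{proof}
Given $x_0$, the variables $S_0$ and $x_1$ are independent. Moreover, $(S_1,x_1)$ has the same law as $(S_0,x_0)$. Hence \eqref{eq:S} gives
\[
\pi_{x_1}=\E[\Phi_{x_0}\pi_{x_0}\mid x_1].
\]
Compare this with the definition of $\nu_{x_1}$. Since $\Phi_x$ contracts $\W_{2,c}$ by the factor $q$, and $\W_{2,c}^2$ is convex under mixing,
\[
\bigl\|\W_{2,c}(\pi_{x_1},\nu_{x_1})\bigr\|_{L^2}\le q\,\mathsf w.
\]
Equality of the first two moments is preserved by affine maps and by mixing, so $\widehat\nu_{x_1}=\widehat\pi_{x_1}$. The triangle inequality through $\nu_{x_1}$ now gives $\mathsf w\le q\,\mathsf w+\|\W_{2,c}(\nu_{x_1},\widehat\nu_{x_1})\|_{L^2}$.
\end{proof}

\subsection{Step 2: The Error of One Update}
It remains to show that a mixture of nearly equal Gaussians is Gaussian up to a third-order error. For a vector $a$ and a positive semidefinite matrix $K$, set
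\[
r(a,K):=\bigl(\|a\|^2+\|K-I\|\bigr)^{1/2}.
\]
Couple $a+K^{1/2}Z$ with $Z\sim\N(0,I)$. Since $(\sqrt\lambda-1)^2\le|\lambda-1|$ for $\lambda\ge0$, this gives
\begin{equation}\label{eq:crude}
\W_2\bigl(\N(a,K),\N(0,I)\bigr)\le\sqrt d\;r(a,K).
\end{equation}

\begin{lemma}[Gaussian Mixtures]\label{lem:mixture}
Let $(a,K)$ be random, with $r:=r(a,K)\in L^3$, and let $\nu:=\E[\N(a,K)]$ be the corresponding mixture. Then, with $C_d$ depending only on $d$,
\[
\W_2(\nu,\widehat\nu)\le C_d\bigl(\E[r^3]+\|r\one_{\{r>1/3\}}\|_{L^2}\bigr).
\]
\end{lemma}

The next lemma controls the parameters of the mixture $\nu_{x_1}$.

\begin{lemma}[Conditional Moments]\label{lem:moments}
We have
\[
\E[S_0S_0^\top]=V+\mO(\alpha),\qquad \|m(x_0)\|_{L^6}\lesssim\sqrt\alpha,\qquad \|\Lambda(x_0)-V\|_{L^3}\lesssim\alpha.
\]
\end{lemma}

In coordinates where $V=I$, the components of $\nu_{x_1}$ thus have $r$ of order $\sqrt\alpha$, and the error of one update is of order $\alpha^{3/2}$. Appendix~\ref{app:geom} proves Lemmas~\ref{lem:mixture} and~\ref{lem:moments} and combines them with Lemma~\ref{lem:one} to obtain the following.

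\begin{proposition}[The Stationary Linear Recursion]\label{prop:geom}
Under Assumptions~\ref{as:contr}, \ref{as:noise} and~\ref{as:quad},
\[
\W_2\bigl(\law(S_0),\N(0,V)\bigr)=\mO(\sqrt\alpha).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Since $S_t-B_t=Q^tS_0$ and $\law(S_t)=\law(S_0)$,
\[
\W_2\bigl(\law(Y_t),\N(0,V)\bigr)\le\varepsilon_\alpha+\|Q^tS_0\|_{L^2}+\W_2\bigl(\law(S_0),\N(0,V)\bigr).
\]
Let $t\to\infty$ using Assumption~\ref{as:conv}, and apply Propositions~\ref{prop:tangent} and~\ref{prop:geom}.
\end{proof}

\section{General Steady-State Convergence}\label{sec:general}
We now allow $H$ to be nonlinear. With $W$ a standard Brownian motion, let $X$ solve
\begin{equation}\label{eq:SDE}
\d X_s=\bigl(H(X_s)-X_s\bigr)\d s+\Sigma_h^{1/2}\d W_s,\qquad X_0=0.
\end{equation}
The drift is Lipschitz, so the solution exists and is unique.

\begin{theorem}[General SSC; Theorem~2 of \cite{ZX}]\label{thm:general}
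Under Assumptions~\ref{as:contr}--\ref{as:conv} and~\ref{as:dir}, there is a unique law $\law(Y_\infty)\in\mathcal P_2(\R^d)$ such that
\[
\lim_{\alpha\downarrow0}\W_2\bigl(\law(Y_\infty^{(\alpha)}),\law(Y_\infty)\bigr)=0.
\]
It is the unique invariant law of the diffusion in \eqref{eq:SDE}. In particular, it depends only on $\mT$ and $\Sigma_h$.
\end{theorem}

\noindent\textbf{Comparison with Prior Work.}
The identification with the invariant law is not part of the statement in \cite{ZX}. That paper leaves open whether a diffusion limit and an interchange of limits are available in this setting. For the tangent recursion both are routine, because its drift does not depend on $\alpha$ and its noise is additive. The first is the next proposition, proved in Appendix~\ref{app:diffusion}.

\begin{proposition}[Finite-Horizon Diffusion Limit]\label{prop:diffusion}
Under Assumptions~\ref{as:contr}, \ref{as:noise} and~\ref{as:dir}, for every $R>0$ we have $\law(B_{\lfloor R/\alpha\rfloor})\to\law(X_R)$ in $\W_2$ as $\alpha\downarrow0$.
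\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For $t\ge n$, restart \eqref{eq:tangent} from $0$ at time $t-n$, with the same data. At time $t$ the restarted copy has law $\law(B_n)$, by stationarity, and its $\|\cdot\|_c$-distance from $B_t$ is at most $q^n\|B_{t-n}\|_c$. By Proposition~\ref{prop:tangent},
\[
\W_2\bigl(\law(Y_t),\law(B_n)\bigr)\le\varepsilon_\alpha+\mO(q^n).
\]
Let $t\to\infty$ and take $n=\lfloor R/\alpha\rfloor$. Proposition~\ref{prop:diffusion} then gives
\[
\limsup_{\alpha\downarrow0}\W_2\bigl(\law(Y_\infty^{(\alpha)}),\law(X_R)\bigr)\lesssim e^{-(1-\gamma)R}.
\]
Since $R$ is arbitrary, the laws $\law(Y_\infty^{(\alpha)})$ are Cauchy in $\W_2$ as $\alpha\downarrow0$. By completeness they have a limit $\law(Y_\infty)$. The same bound shows that $\law(X_R)\to\law(Y_\infty)$ as $R\to\infty$.

Finally, let $X$ and $X'$ solve the equation in \eqref{eq:SDE} with the same $W$ and arbitrary initial points. Then
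\[
e^s(X_s-X_s')=X_0-X_0'+\int_0^se^u\bigl(H(X_u)-H(X_u')\bigr)\d u,
\]
so Gr\"onwall's inequality gives $\|X_s-X_s'\|_c\le e^{-(1-\gamma)s}\|X_0-X_0'\|_c$. Hence the diffusion is Feller, which makes its limit law invariant, and it has no other invariant law.
\end{proof}

\section{Conclusion}
Both SSC theorems of \cite{ZX} follow from one reduction and the contraction of the tangent recursion. The optimal Gaussian rate needs only a third-order expansion of a Gaussian density, because conditioning on the noise state makes the first two moments match exactly.

The argument is short because it is specific to contracting recursions. It does not reprove the bounds of \cite{Bonis,ZXmart} for general weighted sums. Nor does it give the $\mO(\alpha^{1/4})$ comparison with Gaussian noise in \cite[Proposition~4]{ZX}, an intermediate result that neither theorem requires. It would be interesting to know whether a one-update argument yields a rate when $H$ is nonlinear.

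\appendix
\section*{Appendices}
\numberwithin{equation}{section}

\section{Preliminaries}\label{app:prelim}
We quote the following classical facts. The last is needed only for Theorem~\ref{thm:general}.

\medskip\noindent\textbf{Wasserstein Space} \cite[Theorems 4.8, 6.9 and 6.18]{Vil}\textbf{.}
For random laws $\nu,\nu'$, we have $\W_2^2(\E\nu,\E\nu')\le\E\,\W_2^2(\nu,\nu')$, and likewise for $\W_{2,c}$. Weak convergence with bounded fourth moments implies convergence in $\W_2$. The space $(\mathcal P_2(\R^d),\W_2)$ is complete.

\medskip\noindent\textbf{Burkholder's Inequality} \cite{Burk}\textbf{.}
Martingale differences $\xi_k$ in $\R^d$ satisfy $\|\sum_k\xi_k\|_{L^4}^2\le C_d\sum_k\|\xi_k\|_{L^4}^2$.

\medskip\noindent\textbf{Talagrand's Inequality} \cite{Tal}\textbf{.}
If $K\succ0$, $p$ is the density of $\N(a,K)$, and $\nu$ has density $f$, then
\begin{equation}\label{eq:T2}
\W_2^2\bigl(\nu,\N(a,K)\bigr)\le2\|K\|\int f\log\frac fp\le2\|K\|\int\frac{(f-p)^2}{p}.
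\end{equation}
The first bound is the standard Gaussian case after an affine change of variables. The second follows from $\log u\le u-1$.

\medskip\noindent\textbf{Invariance Principle} (\cite[Theorem~7.1.4]{EK} and the ergodic theorem)\textbf{.}
Let $\{D_k\}$ be stationary, ergodic, square-integrable martingale differences in $\R^d$. As $\alpha\downarrow0$, the process $s\mapsto\sqrt\alpha\sum_{0\le k<\lfloor s/\alpha\rfloor}D_k$ converges in law, in the Skorokhod space, to a Brownian motion with covariance $\E[D_0D_0^\top]$.

\section{Proof of Proposition~\ref{prop:tangent}}\label{app:tangent}
Fix a horizon $n$. For a random sequence $\xi$, define
\[
(\mA\xi)_t:=\alpha\sum_{k=0}^{t-1}(1-\alpha)^{t-1-k}\xi_k,\qquad \tn{\xi}_p:=\max_{0\le t\le n}\bigl(\E\|\xi_t\|_c^p\bigr)^{1/p}.
\]
The weights sum to at most $1$, their squares sum to at most $\alpha$, and they increase in $k$ up to $\alpha$. The triangle inequality, Burkholder's inequality and summation by parts therefore give, respectively:
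\begin{enumerate}[label=(\alph*)]
\item $\tn{\mA\xi}_p\le\tn{\xi}_p$ for every $\xi$;
\item $\tn{\mA\xi}_4\lesssim\sqrt\alpha\,\tn{\xi}_4$ if the $\xi_t$ are martingale differences;
\item $\tn{\mA\xi}_4\le2\alpha\tn{\zeta}_4$ if $\xi_t=\zeta_t-\zeta_{t+1}$.
\end{enumerate}
Let $e(x,\theta):=\tmT(x,\theta)-\mT(\theta)-h(x)$, which is centered under $\mu$ and vanishes at $\theta=0$. Write $h_t:=h(x_t)$, $e_t:=e(x_t,\theta_t)$ and $b_t:=\sqrt\alpha B_t$. Since $H$ is positively homogeneous, the recursions \eqref{eq:SA} and \eqref{eq:tangent} read
\begin{equation}\label{eq:fixed}
\theta=\mA\bigl(\mT(\theta)+h+e\bigr),\qquad b=\mA\bigl(H(b)+h\bigr).
\end{equation}
By induction on $t$, both $\tn{\theta}_4$ and $\tn{b}_4$ are finite.

\medskip\noindent\textbf{The Noise Terms.}
We claim that
\begin{equation}\label{eq:noise}
\tn{\mA h}_4\lesssim\sqrt\alpha,\qquad \tn{\mA e}_4\lesssim\sqrt\alpha\,\tn{\theta}_4+\alpha.
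\end{equation}
For i.i.d.\ noise, $h_t$ and $e_t$ are martingale differences with $\|e_t\|_{L^4}\lesssim\|\theta_t\|_{L^4}$, so (b) suffices.

For Markovian noise, set $g(\cdot,\theta):=\sum_{k\ge0}P^ke(\cdot,\theta)$, so that $g-Pg=e$ and $g(x,0)=0$. Applying \eqref{eq:mix} to $e(\cdot,\theta)-e(\cdot,\theta')$ shows that $g$ is Lipschitz in $\theta$, uniformly in $x$. Now write
\begin{align*}
e_t={}&\bigl[g(x_{t+1},\theta_t)-Pg(x_t,\theta_t)\bigr]+\bigl[g(x_t,\theta_t)-g(x_{t+1},\theta_{t+1})\bigr]\\
&+\bigl[g(x_{t+1},\theta_{t+1})-g(x_{t+1},\theta_t)\bigr].
\end{align*}
The first bracket is a martingale difference of size $\mO(\|\theta_t\|)$, and the second telescopes. The third has norm $\lesssim\|\theta_{t+1}-\theta_t\|\lesssim\alpha(1+\|\theta_t\|)$. Applying (b), (c) and (a) in turn gives the bound on $\mA e$. Similarly, with the bounded function $g_0:=\sum_{k\ge0}P^kh$,
\begin{equation}\label{eq:gordin}
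h_t=\bigl[g_0(x_{t+1})-Pg_0(x_t)\bigr]+\bigl[g_0(x_t)-g_0(x_{t+1})\bigr],
\end{equation}
and (b) and (c) give the bound on $\mA h$.

\medskip\noindent\textbf{Fourth Moments.}
By \eqref{eq:fixed}, (a) and \eqref{eq:noise},
\[
(1-\gamma)\tn{\theta}_4\lesssim\sqrt\alpha\,(1+\tn{\theta}_4),\qquad (1-\gamma)\tn{b}_4\lesssim\sqrt\alpha.
\]
Hence $\tn{\theta}_4+\tn{b}_4\lesssim\sqrt\alpha$ for small $\alpha$. Returning to \eqref{eq:noise}, we get $\tn{\mA e}_4\lesssim\alpha$.

\medskip\noindent\textbf{The Comparison.}
The maps $u\mapsto\mT(su)/s$ share a Lipschitz constant, so they converge to $H$ uniformly on the unit sphere as $s\downarrow0$. Also, $\mT-H$ has linear growth. Thus for each $\delta>0$ there is $C_\delta\ge1$ such that
\[
\|\mT(u)-H(u)\|_c\le\delta\|u\|_c+C_\delta\|u\|_c^2,\qquad u\in\R^d.
\]
Under Assumption~\ref{as:quad}, this holds with $\delta=0$ as well. Subtracting the two equations in \eqref{eq:fixed}, and using (a) and the contraction property of $H$, we obtain
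\[
(1-\gamma)\tn{\theta-b}_2\le\tn{\mT(\theta)-H(\theta)}_2+\tn{\mA e}_2\lesssim\delta\sqrt\alpha+C_\delta\alpha.
\]
No constant depends on $n$. Hence $\sup_t\|B_t\|_{L^4}\lesssim1$ and $\varepsilon_\alpha\lesssim\delta+C_\delta\sqrt\alpha$, which proves the proposition.\qed

\section{Proof of Proposition~\ref{prop:geom}}\label{app:geom}
\noindent\textbf{Normalization.}
As in \cite{ZX}, we first pass to the range of $V$. By \eqref{eq:lyap}, a vector $u$ lies in $\ker V$ exactly when $\Sigma_he^{s(J-I)^\top}u=0$ for all $s\ge0$. So $\ker V$ is contained in $\ker\Sigma_h$ and is invariant under $J^\top$. Equivalently, the range of $V$ contains that of $\Sigma_h$ and is invariant under $J$.

Let $\Pi$ be the orthogonal projection onto this range. Then $\Pi h$ has long-run covariance $\Sigma_h$, and $(I-\Pi)h$ has long-run covariance $0$. By the first part of Lemma~\ref{lem:moments}, applied to $(I-\Pi)h$, the latter contributes $\mO(\sqrt\alpha)$ to $S_0$ in $L^2$. If $V=0$ we are done. Otherwise we replace $h$ by $\Pi h$ and $\R^d$ by the range of $V$. After a fixed linear change of coordinates, applied also to $\|\cdot\|_c$, we may assume that $V=I$.

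\medskip\noindent\textbf{Truncation in the I.i.d.\ Case.}
Let $f:=h\one_{\{\sqrt\alpha\|h\|>1/8\}}$, so that $\mu\|f\|^2\le64\alpha\,\mu\|h\|^4$. By independence, $f-\mu f$ contributes to $S_0$ a term of mean square at most $\alpha\sum_{k\ge0}\|Q^k\|^2\mu\|f\|^2\lesssim\alpha$. We may therefore replace $h$ by $h-f+\mu f$.

The new $h$ is centered, has covariance $\Sigma_h+\mO(\alpha)$, and satisfies $\sqrt\alpha\|h\|\le1/4$ and $\mu\|h\|^3\lesssim1$. The covariance $\alpha\sum_kQ^k\Cov_\mu(h)(Q^k)^\top$ of $S_0$ changes by $\mO(\alpha)$. As $S_0$ is independent of $x_0$, we still have $m=0$ and $\Lambda=I+\mO(\alpha)$. Lemma~\ref{lem:one} involves no hidden constant, so it applies to the new $h$ too.

\medskip\noindent\textbf{The Main Estimate.}
Given $x_1$, the law $\nu_{x_1}$ is the mixture of the Gaussians $\N(a,K)$ with
\[
a=Qm(x_0)+\sqrt\alpha\,h(x_0),\qquad K=Q\Lambda(x_0)Q^\top.
\]
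Put $r=r(a,K)$. Lemma~\ref{lem:one}, and Lemma~\ref{lem:mixture} applied conditionally on $x_1$, give
\begin{equation}\label{eq:main}
\alpha\,\mathsf w\lesssim\bigl\|\E[r^3\mid x_1]\bigr\|_{L^2}+\|r\one_{\{r>1/3\}}\|_{L^2}.
\end{equation}
Since $Q=I+\mO(\alpha)$, the right side is $\mO(\alpha^{3/2})$ in both noise models:
\begin{itemize}
\item For Markovian noise it is at most $10\|r\|_{L^6}^3$. Lemma~\ref{lem:moments} and the boundedness of $h$ give $\|r\|_{L^6}\lesssim\sqrt\alpha$.
\item For i.i.d.\ noise, $r^2=\alpha\|h(x_0)\|^2+\mO(\alpha)\le1/9$ for small $\alpha$, and $r$ is independent of $x_1$. The right side thus equals $\E[r^3]\lesssim\alpha^{3/2}$.
\end{itemize}
Hence $\mathsf w\lesssim\sqrt\alpha$. Finally $\law(S_0)=\E[\pi_{x_0}]$, so convexity, \eqref{eq:crude} and Lemma~\ref{lem:moments} yield
\[
\W_2\bigl(\law(S_0),\N(0,I)\bigr)\le\bigl\|\W_2(\pi_{x_0},\N(0,I))\bigr\|_{L^2}\lesssim\mathsf w+\bigl\|r\bigl(m(x_0),\Lambda(x_0)\bigr)\bigr\|_{L^2}\lesssim\sqrt\alpha.
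\]
This proves the proposition.\qed

\subsection{Proof of Lemma~\ref{lem:mixture}}
Constants in this proof depend only on $d$. We have $\widehat\nu=\N(\bar a,\bar K)$, where $\bar a=\E a$ and $\bar K=\E K+\Cov(a)$. Since $\|\Cov(a)\|\le\E\|a\|^2-\|\bar a\|^2$, it follows that $r(\bar a,\bar K)\le\|r\|_{L^2}$. If $\|r\|_{L^2}>1/3$, then \eqref{eq:crude} already gives $\W_2(\nu,\widehat\nu)\le2\sqrt d\,\|r\|_{L^2}\lesssim\E[r^3]$. So assume that $\|r\|_{L^2}\le1/3$.

\medskip\noindent\textbf{Expansion of One Component.}
Let $p_{a,K}$ be the density of $\N(a,K)$, let $\varphi:=p_{0,I}$, and put
\[
\ell_{a,K}:=\varphi-a\cdot\nabla\varphi+\tfrac12\langle aa^\top+K-I,\nabla^2\varphi\rangle.
\]
We claim that, whenever $r(a,K)\le1/3$,
\begin{equation}\label{eq:taylor}
|p_{a,K}(z)-\ell_{a,K}(z)|\lesssim r(a,K)^3e^{-2\|z\|^2/5},\qquad p_{a,K}(z)\gtrsim e^{-3\|z\|^2/5}.
\end{equation}
To see this, let $\Delta:=K-I$ and $f_s:=p_{sa,\,I+s^2\Delta}$ for $0\le s\le1$. The heat equation gives $\partial_sf_s=\mathcal D_sf_s$, where $\mathcal D_s:=-a\cdot\nabla+s\langle\Delta,\nabla^2\rangle$. So the second-order Taylor polynomial of $s\mapsto f_s$ at $0$, evaluated at $1$, is $\ell_{a,K}$. The third derivative
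\[
\partial_s^3f_s=\bigl(\mathcal D_s^3+3\langle\Delta,\nabla^2\rangle\mathcal D_s\bigr)f_s
\]
is a combination of $z$-derivatives of $f_s$ of order at most six, with coefficients $\mO(r(a,K)^3)$. The eigenvalues of $I+s^2\Delta$ lie in $[8/9,10/9]$. Hence these derivatives are $\lesssim(1+\|z\|)^6e^{-9\|z-sa\|^2/20}$, and $f_1(z)\gtrsim e^{-9\|z-a\|^2/16}$. As $9/20>2/5$ and $9/16<3/5$, this proves \eqref{eq:taylor}.

\medskip\noindent\textbf{Averaging.}
Set $\tilde p:=p_{a,K}$ if $r\le1/3$, and $\tilde p:=\varphi$ otherwise. Let $\tilde\nu$ be the law with density $\E\tilde p$. By convexity and \eqref{eq:crude},
\[
\W_2(\nu,\tilde\nu)\le\sqrt d\,\|r\one_{\{r>1/3\}}\|_{L^2}.
\]
The bound $|\tilde p-\ell_{a,K}|\lesssim r^3e^{-2\|z\|^2/5}$ holds for every value of $r$. For $r\le1/3$ it is \eqref{eq:taylor}, and for $r>1/3$ it follows from $|\varphi-\ell_{a,K}|\lesssim(r+r^2)e^{-2\|z\|^2/5}$.

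Since $\E a=\bar a$ and $\E[aa^\top+K]=\bar a\bar a^\top+\bar K$, we have the exact identity $\E\ell_{a,K}=\ell_{\bar a,\bar K}$. Applying \eqref{eq:taylor} also to $(\bar a,\bar K)$, for which $r(\bar a,\bar K)^3\le\E[r^3]$, we obtain
\[
|\E\tilde p(z)-p_{\bar a,\bar K}(z)|\lesssim\E[r^3]\,e^{-2\|z\|^2/5}.
\]
Talagrand's inequality \eqref{eq:T2} and the lower bound in \eqref{eq:taylor} now give
\[
\W_2^2(\tilde\nu,\widehat\nu)\lesssim(\E[r^3])^2\int e^{-\|z\|^2/5}\,\d z\lesssim(\E[r^3])^2.
\]
The triangle inequality through $\tilde\nu$ finishes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}
Let $V_\alpha:=\E[S_0S_0^\top]$. Taking second moments in \eqref{eq:S}, and using $\|Q^k-I\|\lesssim k\alpha$ and the decay of $\Gamma_k$, we find
\[
V_\alpha-QV_\alpha Q^\top=\alpha\Gamma_0+\alpha\sum_{k\ge1}\bigl(Q^k\Gamma_k+(Q^k\Gamma_k)^\top\bigr)=\alpha\Sigma_h+\mO(\alpha^2).
\]
By \eqref{eq:lyap}, also $V-QVQ^\top=\alpha\Sigma_h+\mO(\alpha^2)$. Subtracting and iterating gives $\|V_\alpha-V\|\lesssim\alpha^2\sum_{k\ge0}\|Q^k\|^2\lesssim\alpha$. This settles the i.i.d.\ case, where $m=0$ and $\Lambda=V_\alpha$.

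In the Markovian case, let $u$ and $v$ be coordinates of $h$. For $1\le j\le k$, consider the bounded, centered variables
\[
U_k:=\E[v(x_{-k})\mid x_0],\qquad U_{j,k}:=\E[u(x_{-j})v(x_{-k})\mid x_0]-\E[u(x_{-j})v(x_{-k})].
\]
Take a measurable $\psi$ with $|\psi|\le1$, and put $\bar\psi:=\psi-\mu\psi$. The Markov property gives
\[
\E[\psi(x_0)U_k]=\mu\bigl(v\,P^k\bar\psi\bigr),\qquad \E[\psi(x_0)U_{j,k}]=\mu\bigl(v\,P^{k-j}(u\,P^j\bar\psi)\bigr).
\]
The first expression is $\mO(\rho^k)$ by \eqref{eq:mix}. So is the second: the function $uP^j\bar\psi$ is uniformly $\mO(\rho^j)$, and since $\mu v=0$, another use of \eqref{eq:mix} gains the factor $\rho^{k-j}$.

Taking the supremum over $\psi$ shows that $U_k$ and $U_{j,k}$ are $\mO(\rho^k)$ in $L^1$. Being uniformly bounded, they are $\mO(\rho^{k/6})$ in $L^6$. Insert these bounds into the series \eqref{eq:S} and use $\|Q^k\|\lesssim1$ to get
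\[
\|m(x_0)\|_{L^6}\lesssim\sqrt\alpha\sum_{k\ge1}\rho^{k/6}\lesssim\sqrt\alpha,\qquad \bigl\|\E[S_0S_0^\top\mid x_0]-V_\alpha\bigr\|_{L^6}\lesssim\alpha\sum_{k\ge1}k\rho^{k/6}\lesssim\alpha.
\]
Since $\Lambda(x_0)=\E[S_0S_0^\top\mid x_0]-m(x_0)m(x_0)^\top$, the lemma follows.\qed

\section{Proof of Proposition~\ref{prop:diffusion}}\label{app:diffusion}
Let $N^\alpha_s:=\sqrt\alpha\sum_{0\le k<\lfloor s/\alpha\rfloor}h(x_k)$. The partial sums of $h(x_k)$ differ by a bounded amount from those of a stationary ergodic martingale difference sequence. This is trivial for i.i.d.\ noise, and follows from \eqref{eq:gordin} for Markovian noise. The martingale differences must then have covariance $\Sigma_h$, so the invariance principle shows that $N^\alpha$ converges in law to $\Sigma_h^{1/2}W$.

Fix a sequence $\alpha\downarrow0$. By Skorokhod's representation and the continuity of $W$, we may assume that the convergence is almost sure and uniform on $[0,R]$. Put $F(y):=H(y)-y$. The process $X^\alpha_s:=B_{\lfloor s/\alpha\rfloor}$ is determined by $N^\alpha$ through
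\[
X_s^\alpha=\int_0^{\alpha\lfloor s/\alpha\rfloor}F(X_u^\alpha)\,\d u+N_s^\alpha.
\]
Subtract the integral form of \eqref{eq:SDE}. If $L_F$ is a Lipschitz constant for $F$, Gr\"onwall's inequality gives
\[
\sup_{s\le R}\|X_s^\alpha-X_s\|\le e^{L_FR}\sup_{s\le R}\Bigl(\|N_s^\alpha-\Sigma_h^{1/2}W_s\|+\alpha\sup_{u\le s}\|F(X_u)\|\Bigr)\longrightarrow0\qquad\text{a.s.}
\]
Thus $B_{\lfloor R/\alpha\rfloor}$ converges in law to $X_R$. The fourth-moment bound in Proposition~\ref{prop:tangent} upgrades this to convergence in $\W_2$.\qed

\end{document}
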